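# The exact uniform error of kernel M-estimators with long-memory errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximal error of a kernel M-estimator of a trend when the errors are a function of a Gaussian process with memory parameter $d\in(0,\frac12)$. The kernel is Lipschitz and the score has bounded variation. Under regularity conditions that allow the median, a uniformly consistent solution exists if and only if the bandwidth $b$ satisfies $(nb)^{1-2d}/\log n\to\infty$, whatever the Hermite rank $m$ of the score. We then find the maximal error, including its constant, for every such bandwidth. For this we assume a regular spectral density, a leading bias term that is not identically zero, and $m(1-2d)\neq1$. The constant is the value of a variational problem whose nature changes at the critical Sobolev exponent $m=2/(1-2d)$. For monotone scores with strictly increasing mean, the spectral condition also yields an Erdős–Rényi law at the boundary of consistency.

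## 1 Introduction

Suppose that we observe

$$y_i=g(t_i)+\epsilon_i,\qquad \epsilon_i=G(Z_i),\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$

where $g$ is a smooth trend, $G$ is measurable and $Z_i$ is a stationary Gaussian process with long memory. Given a kernel $K$, a bandwidth $b=b_n$ and a score function $\psi$, the kernel M-estimator $\hat g(t)$ is a solution $u$ of

$$\frac1{nb}\sum_{i=1}^nK\Big(\frac{t_i-t}{b}\Big)\psi(y_i-u)=0. \tag{2}$$

Since $\psi$ may jump, we call $u$ a solution if the left side takes a nonnegative and a nonpositive value in every neighbourhood of $u$. Our subject is the maximal error

$$\mathcal E_n=\sup_{\Delta\le t\le1-\Delta}|\hat g(t)-g(t)|,\qquad 0<\Delta<\tfrac12 .$$

One uses a running median or a Huber smoother so that a spell of unusual observations does not appear as a feature of the trend. Whether this succeeds depends on the worst smoothing window. Under long memory, the variance of the estimator need not determine even the order of the error in that window.

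Our starting point is Theorem 1 of Beran, Ghosh & Sibbertsen (2000). It asserts that $\mathcal E_n\to0$ for some sequence of solutions whenever $b\to0$ and $nb\to\infty$, without a rate. It also treats the bias and, for $m(1-2d)<1$, the variance, the optimal bandwidth for integrated squared error and the pointwise limit law. Beran (1991) studied a constant location, and Beran, Feng, Ghosh & Sibbertsen (2002) studied local polynomial fits. For independent errors the maximal error is well understood; see Härdle (1989) and Einmahl & Mason (2005). Under long memory, Csörgő & Mielniczuk (1995) treat the maximum over a grid for linear smoothers with normal errors. Variational constants for $m(1-2d)<1$ occur in the laws of the iterated logarithm of Mori & Oodaira (1986) and Moldavskaya (2026).

We replace the uniform consistency statement of Beran, Ghosh & Sibbertsen by a necessary and sufficient condition, which shows that $nb\to\infty$ is not enough. Under a spectral condition, and for $m(1-2d)\ne1$, we then obtain the exact first-order behaviour of $\mathcal E_n$ and the bandwidth that is optimal for it. The score may be discontinuous, and it need not be monotone except in the Erdős–Rényi law. Unbounded scores and kernels with jumps are not covered, and we do not revisit the pointwise limit law.

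## 2 Asymptotic results

Let $Z$ be standard normal and let $H_q$ be the Hermite polynomials. Put

$$D=1-2d,\qquad N=nb,\qquad L=\log(1/b),\qquad \theta=(2L/N^{D})^{1/2},$$

$$F(x,u)=E\psi(G(Z+x)+u),\qquad a_q(u)=E[\psi(G(Z)+u)H_q(Z)].$$

Write $c_q=a_q(0)$ and $F(x)=F(x,0)=\sum_q c_qx^q/q!$.

Assumptions:

- (A1) $Z_i$ is stationary Gaussian with mean 0, variance 1 and covariances $\gamma(k)\sim C_Zk^{-D}$, where $C_Z>0$ and $0<d<\frac12$.
- (A2) $g\in C^2[0,1]$. The kernel $K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and zero outside $[-1,1]$.
- (A3) $b\to0$ and $N\to\infty$.
- (A4) $\psi$ has bounded variation on $\mathbb R$. If $\Psi(y)$ is its variation on $(-\infty,y]$, then $u\mapsto E\Psi(\epsilon_1+u)$ is Lipschitz near 0.
- (A5) $c_0=0$ and $\psi(G(Z))$ has finite Hermite rank $m$. The functions $a_0,\dots,a_{m-1}$ are $C^2$ near 0, and $\lambda=a_0'(0)\ne0$.

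The smoothness required in (A4) and (A5) holds for every $G$ if $\psi'$ and $\psi''$ are bounded and continuous. It holds for the median if $G$ is $C^2$, has only simple zeros, and $|G(z)|\to\infty$ as $|z|\to\infty$.

All parts of the theorem but the first also use the following condition. It is satisfied by fractional Gaussian noise and by invertible fractional ARIMA processes.

- (S) $\gamma(k)=\int_{-\pi}^{\pi}e^{\mathrm ik\omega}p(\omega)d\omega$, where $p(\omega)=|\omega|^{-2d}p_0(\omega)$ and $p_0$ is continuous and positive on $[-\pi,\pi]$.

Let $m^*=\min(m,2/D)$. Let $\ell$ be the smallest integer with $1\le\ell<\min(m,1/D)$ and $a_\ell'(0)\neq0$. If there is none, all terms containing $\ell$ are to be omitted. Define

$$B(t)=\frac12\Big(g''(t)+\frac{a_0''(0)}{\lambda}g'(t)^2\Big)\int x^2K(x)dx,\qquad B_*=\max_{\Delta\le t\le 1-\Delta}|B(t)|,$$

$$\sigma^2=\int K^2\,\sum_{k\in\mathbb Z}\mathrm{cov}(\psi(\epsilon_0),\psi(\epsilon_k))\ \text{ if } mD>1,\qquad \sigma=0\ \text{ if } mD<1.$$

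For functions on $\mathbb R$ put

$$Q(a)=C_Z\iint \frac{a(x)a(y)}{|x-y|^{D}}dxdy,\qquad \|f\|=\sup\Big\{\int af:\ a\in C_c^\infty,\ Q(a)\le1\Big\}.$$

Up to a constant factor, $\|f\|$ is the homogeneous Sobolev norm of order $d$. The maximal error is described by

$$\Phi_n(t,z,f)=b^2B(t)+\frac1\lambda\Big\{\sigma z\sqrt{\frac{2L}{N}}+\int K(x)\Big[F(\theta f(x))+\frac{a_\ell'(0)}{\ell!}\,b\,g'(t)\,x\,(\theta f(x))^\ell\Big]dx\Big\},$$

$$r_n=\sup\big\{|\Phi_n(t,z,f)|:\ \Delta\le t\le1-\Delta,\ z^2+\|f\|^2\le1\big\}.$$

Finally, let $\rho_n=b^2+(L/N)^{1/2}+\theta^{m^*}+b\theta^\ell$ and

$$\kappa=\begin{cases}\dfrac{|c_m|}{m!}\displaystyle\sup_{\|f\|\le1}\int K|f|^m, & m<2/D,\\[3mm] \max K\cdot\displaystyle\sup_{\|f\|\le1}\Big|\int_{\mathbb R} F(f(x))dx\Big|, & m\ge2/D.\end{cases}$$

**Theorem 1** *Assume (A1)–(A5).*

1. *Uniform consistency: Solutions with $\mathcal E_n\to0$ in probability exist if and only if*
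$$(nb)^{1-2d}/\log n\to\infty. \tag{3}$$
*If (3) holds and $\psi$ is monotone, every sequence of solutions has this property.*

2. *Critical bandwidths: Assume (S). Let $\psi$ be nondecreasing, let $a_0$ be strictly increasing on $\mathbb R$, and let $\theta\to\theta_0\in(0,\infty)$. Denote by $h_f$ the point at which $h\mapsto\int K(x)F(\theta_0f(x),-h)dx$ changes sign. Then, in probability,*
$$\mathcal E_n\to\sup_{\|f\|\le1}|h_f|\in(0,\infty).$$

*In parts 3–5, assume (S), (3) and $mD\neq1$, and let $\hat g$ be any uniformly consistent sequence of solutions.*

3. *Maximal error: $\mathcal E_n=r_n+o_P(\rho_n)$. If $B_*>0$, then $r_n\asymp\rho_n$, and hence $\mathcal E_n/r_n\to1$ in probability.*

4. *Small bandwidths: We have $0<\kappa<\infty$. If $b=O(n^{-1/3})$, then*
$$\mathcal E_n=\frac{1+o_P(1)}{|\lambda|}\ \max_{0\le y\le1}\Big\{\sigma\Big(\frac{2(1-y)L}{N}\Big)^{1/2}+\kappa\Big(\frac{2yL}{N^D}\Big)^{m^*/2}\Big\}.$$

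5. *Optimal bandwidth: Let $B_*>0$, and let $b_{opt}$ minimize $r_n$ up to a factor $1+o(1)$. Then $b_{opt}\asymp\min(b_1,b_2)$, where*
$$b_1=\Big(\frac{\log n}{n^D}\Big)^{\frac m{4+mD}},\quad b_2=\Big(\frac{\log n}{n^D}\Big)^{\frac{m-\ell}{2+(m-\ell)D}}\qquad\text{if } mD<1,$$
$$b_1=\Big(\frac{\log n}n\Big)^{\frac15},\quad b_2=\Big(\frac{(\log n)^{1-\ell}}{n^{1-\ell D}}\Big)^{\frac1{3-\ell D}}\qquad\text{if } mD>1,$$
*and $b_2=\infty$ if $\ell$ does not exist. Suppose that $b_1=o(b_2)$. Then $b_{opt}\sim C_{opt}b_1$ in the following two cases:*
$$C_{opt}=\Big(\frac{\sigma^2}{40\lambda^2B_*^2}\Big)^{1/5}\qquad\text{if } mD>1,$$
$$C_{opt}=\Big[\Big(\frac{mD\kappa}{4\lambda B_*}\Big)^2\Big(\frac{2mD}{4+mD}\Big)^m\Big]^{\frac1{4+mD}}\qquad\text{if } mD<1\text{ and } m\text{ is odd}.$$

In $\Phi_n$, the number $z$ stands for an ordinary short-memory fluctuation, and $f$ stands for a temporary shift in the level of $Z_i$. The term containing $\ell$ arises because the slope of the trend can lower the Hermite rank. For the sensitivity of the rank to perturbations, see Bai & Taqqu (2018).

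If $mD>1$, the scores $\psi(\epsilon_i)$ have summable covariances and obey the central limit theorem of Breuer & Major (1983). Part 4 shows that long memory nevertheless dominates the maximal error when $N=o((\log n)^{(m^*-1)/(m^*D-1)})$. For $m<2/D$ the relevant shift is small and covers the whole window. For $m>2/D$ it has height of order one and covers only about $(\log n)^{1/D}$ observations. The rate then no longer depends on $m$, and the constant involves the whole function $F$.

All these cases occur for the running median. If $G(z)=z(z^2-2\log2)$, then $\mathrm{sign}\,G(Z)$ has rank 3. The cases $mD<1$, $1<mD<2$ and $mD\ge2$ correspond to $d>\frac13$, $\frac16<d<\frac13$ and $d\le\frac16$.

For normal errors the theorem takes a simple form.

**Corollary 1** *Let $G(x)=x$, and assume (A1)–(A5), (S), (3) and $B_*>0$. Then every uniformly consistent sequence of solutions satisfies*
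$$\mathcal E_n=(1+o_P(1))\Big\{b^2B_*+\Big(\frac{2Q(K)\log(1/b)}{(nb)^{1-2d}}\Big)^{1/2}\Big\}.$$
*The expression in braces is the same for all odd $\psi$.*

Thus, under (3), the pointwise equivalence of M-estimators found by Beran, Ghosh & Sibbertsen extends to the maximal error.

## 3 Appendix

We write $x_i=(t_i-t)/b$, $w_i=K(x_i)/N$ and $S_t(h)=\sum w_i\psi(y_i-g(t)-h)$. The sign $\lesssim$ means inequality up to a constant. Probabilities are outer probabilities where necessary. Since $\log n=L+\log N$, condition (3) is equivalent to $\theta\to0$.

We use the following standard facts about $\|\cdot\|$ (Lieb & Loss 2001; Di Nezza, Palatucci & Valdinoci 2012).

- $\|f\|_{L^{2/D}}\lesssim\|f\|$.
- The norm is invariant under translations and under $f\mapsto c^{D/2}f(c\,\cdot)$.
- On $L^{2/D}$, $\|f\|^2$ is a constant multiple of $\iint(f(x)-f(y))^2|x-y|^{-1-2d}dxdy$. In particular, $\|\,|f|\,\|\le\|f\|$.
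- The *potentials* $f=C_Z|\cdot|^{-D}*a$ with $a\in C_c^\infty$ are dense, and they satisfy $\|f\|^2=Q(a)$.

Under (S) we have $Q(a)=p_0(0)\int|\hat a(\omega)|^2|\omega|^{-2d}d\omega$, because both sides equal $\lim_{M\to\infty}M^{D-2}\mathrm{var}\sum a(i/M)Z_i$. Moreover $\sigma>0$ if $mD>1$, because $\sum_k\gamma(k)^q=2\pi p^{*q}(0)>0$ for $q\ge m$.

**Splitting the process.** Lemmas 1–3 assume (S). Choose a positive even trigonometric polynomial $p_Y\le p$ with $\int p_Y\geq\frac12$, and put $p_X=p-p_Y$. We may then write
$$Z_i=X_i+Y_i,$$
where $X$ and $Y$ are independent stationary Gaussian processes with these spectral densities. The process $Y$ has a finite range of dependence, and $\gamma_X(k)=\gamma(k)$ for large $k$. By approximating $\min(p,A)$ from below, with $A$ large, we can make $\|p_X\|_{L^s}$ arbitrarily small for any given $s<1/(1-D)$.

For a sequence $f_i=\mathrm{cov}(X_i,\xi)$, with $\xi$ in the closed linear span of $X$, let $|f|_X=(\mathrm{var}\,\xi)^{1/2}$. This is the Cameron–Martin norm of $X$.

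**Lemma 1** *Let $|f|_X\le1$. With constants that do not depend on the splitting:*

*(i) $\sum_i(f_{i+j}-f_i)^2\lesssim|j|^{2d}$.*

*(ii) For each $\eta>0$ there is a function $\tilde f$ with $\|\tilde f\|\le(1+\eta)|f|_X$ and $\sum_i(\tilde f(i+y)-f_i)^2\le C_\eta$ for $0\le y\le1$.*

*(iii) $\sum_i|f_i|^{2/D}\lesssim1$.*

*Proof.* We have $f_j=\int_{-\pi}^\pi e^{\mathrm ij\omega}h\,p_X^{1/2}d\omega$ with $\|h\|_{L^2}=|f|_X$. Parseval's identity and $|e^{\mathrm ij\omega}-1|^2p(\omega)\lesssim|j|^{2d}$ give (i).

For (ii), take $\tilde f(x)=\int_{-\delta}^\delta e^{\mathrm ix\omega}h\,p_X^{1/2}d\omega$, where $p_0\le(1+\eta)p_0(0)$ on $[-\delta,\delta]$. The first bound follows from the Cauchy–Schwarz inequality and the second from Parseval's identity. Part (iii) follows from (ii) and $\|\tilde f\|_{L^{2/D}}\lesssim1$. ∎

An *array* is a family of functions $\varphi_i$, bounded by a fixed constant and indexed by an interval $I$ of $O(N)$ integers. Adding zero functions, we take $|I|\asymp N$ to be a power of two. Put
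$$F_i(s)=E\varphi_i(Z+s),\qquad\tilde\varphi_i(x)=E\varphi_i(x+Y_0).$$
Each derivative of these functions is bounded, uniformly in $i$ and in the splitting. The array has *order $k$* if, for all $i$ and all $0\le j<k$,
$$F_i^{(j)}(0)=E\tilde\varphi_i^{(j)}(X_0)=E[\varphi_i(Z)H_j(Z)]=0.$$
Define
$$T=\frac1N\sum\varphi_i(Z_i),\qquad T'=E(T|X)=\frac1N\sum\tilde\varphi_i(X_i),\qquad v=N\,E(T-T')^2,$$
$$e=E\sup_{|f|_X\le2\sqrt{2L}}\Big|\frac1N\sum\big[\tilde\varphi_i(X_i+f_i)-F_i(f_i)\big]\Big|,$$
$$R_k=(L/N)^{1/2}+\theta^{k^*},\qquad k^*=\min(k,2/D).$$

In Lemmas 2 and 3, $L$ may be any sequence with $L\gtrsim\log N$, and $\theta$ is defined from it. The bounds are uniform over arrays. By Lemma 1(iii) and Hölder's inequality, the sequences in the definition of $e$ satisfy

$$\frac1N\sum_{i\in I}|f_i|^s\lesssim\theta^s,\qquad 1\le s\le2/D. \tag{4}$$

**Lemma 2** *(a) If $\theta=O(1)$, then $e\to0$.*

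*Now let $\theta\to0$, and let the array have order $k\geq1$.*

*(b) If $kD<1$, then $e=o(R_k)$. If $kD=1$, then $e=O(R_k)$.*

*(c) If $kD>1$, then $e=O(R_k)$. Given $\eta>0$, the splitting can be chosen so that $e\le\eta R_k$ and $\mathrm{var}\,T'\le\eta/N$.*

*Proof.* We begin with a moment bound. Let $J$ be a block of $M$ consecutive integers. Let $\phi_i$ be smooth, with $|\phi_i^{(q)}|\lesssim1$ and $E\phi_i^{(j)}(X_0)=0$ for $0\le j<q$. We claim that, for $r\ge2$, $0<\beta<D$ and $q\beta\le1$,

$$\Big\|\frac1M\sum_{i\in J}\phi_i(X_i)\Big\|_{L^r}\lesssim\big(\|p_X\|_{L^{1/(1-\beta)}}M^{-\beta}\big)^{q/2}. \tag{5}$$

The Gaussian Poincaré inequality $\|W-EW\|_{L^r}\le C_r\|\nabla W\|_{L^r}$ holds for Hilbert-valued $W$, with the Hilbert–Schmidt norm on the right (Pisier 1986). Apply it $q$ times to $W=\sum\phi_i(X_i)$. With $\alpha_i=\phi_i^{(q)}(X_i)$,
$$|\nabla^qW|^2=\sum_{i,j}\alpha_i\alpha_j\gamma_X(i-j)^q=\int|\hat\alpha|^2p_X^{*q}.$$
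Since $|\hat\alpha|^2\lesssim M^2$ and $\int|\hat\alpha|^2\lesssim M$, the inequalities of Hölder and Young bound this by a multiple of $M^{2-q\beta}\|p_X\|_{L^{1/(1-\beta)}}^q$. This proves (5).

For (a) and (c), truncate $f$ at $\pm A$, where $A\geq1$. By (4), this changes the expression in $e$ by $O(A^{-2/D}\theta^{2/D})$. The truncated sequence, still called $f$, has no larger increments.

For $M=1,2,4,\dots,|I|$, let $f^M$ be its average over the dyadic blocks of length $M$ in $I$, and put $f^{2|I|}=0$. Lemma 1(i), together with (4) for $M=|I|$, gives

$$\|f-f^M\|_{\ell^2(I)}+\|f^M-f^{2M}\|_{\ell^2(I)}\lesssim M^d\sqrt L. \tag{6}$$

For a block $J$ of length $M$, put
$$P_J(s)=\frac1M\sum_{i\in J}[\tilde\varphi_i(X_i+s)-F_i(s)].$$

(a) For fixed $M$, replacing $f$ by $f^M$ costs $O(M^d(L/N)^{1/2})=o(1)$. We have $\sup_{|s|\le A}|P_J(s)|\le|P_J(0)|+\int_{-A}^A|P_J'|$. By (5) with $q=1$, the expectation of this is at most $C_AM^{-D/4}$. Let $n$, $M$ and $A$ tend to infinity in this order.

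(c) Take $\beta=1/k$ in (5), and put $\delta=\|p_X\|_{L^{k/(k-1)}}^{1/2}$. For $0\le j\le k-1$, the $L^r$ norm of $P_J^{(j)}(0)$ is $O(\delta M^{-(k-j)/(2k)})$. The case $j=0$, $J=I$ gives $\mathrm{var}\,T'\lesssim\delta^2/N$. As in (a), the $L^r$ norm of $\sup_{|s|\le A}|P_J^{(k-1)}(s)|$ is at most $C_A\delta M^{-1/(2k)}$.

The condition $kD>1$ says exactly that
$$\varepsilon=\frac1{2k}-\frac d{k-1}>0 .$$
By Taylor's formula there are therefore random variables $\Xi_J\ge1$, with $E\,\Xi_J^{2k-2}\le C_A$, such that for $|s|\le A$
$$|P_J'(s)|\lesssim\delta M^{-\varepsilon}\sum_{j=1}^{k-1}|s|^{j-1}\big(M^{-d/(k-1)}\Xi_J\big)^{k-j}\lesssim\delta M^{-\varepsilon}\big(|s|^{k-1}+M^{-d}\,\Xi_J^{k-1}\big).$$

Now telescope over the scales:
$$\sum_i[\tilde\varphi_i(X_i+f_i)-F_i(f_i)]=NT'+\sum_M\sum_{|J|=M}M\big[P_J(f_J^M)-P_J(f_J^{2M})\big].$$
By Jensen's inequality, the Cauchy–Schwarz inequality and (6), the absolute contribution of scale $M$ is at most a multiple of
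$$\delta M^{-\varepsilon}\Big[\sum_{i\in I}|f_i|^k+\sqrt L\Big(\sum_{|J|=M}M\,\Xi_J^{2k-2}\Big)^{1/2}\Big].$$
The first sum is at most $C_AN\theta^{k^*}$ by (4). The second term does not depend on $f$, and its mean is at most $C_A\sqrt{LN}$. Summation over dyadic $M$ gives
$$e\le(CA^{-2/D}+C_A\delta)R_k .$$
Choose $A$ large, and then choose the splitting so that $\delta$ is small.

(b) Expand to degree $k$ in the untruncated $f_i$. Since $k+1\le2/D$, the remainder is $O(\theta^{k+1})$ by (4).

Write $\gamma_X(i-i')=\langle\mathbf e_i,\mathbf e_{i'}\rangle$ and $f_i=\langle\mathbf h,\mathbf e_i\rangle$, where $|\mathbf h|\lesssim\sqrt L$. Uniformly in $f$, the term of degree $j$ is at most a multiple of
$$L^{j/2}\Big|\frac1N\sum_i\big[\tilde\varphi_i^{(j)}(X_i)-F_i^{(j)}(0)\big]\mathbf e_i^{\otimes j}\Big|.$$
The bracket has Hermite rank at least $\max(k-j,1)$ as a function of $X_i$. So the second moment of this bound is at most a multiple of
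$$L^jN^{-1}\sum_{|i|\le|I|}|\gamma_X(i)|^{\max(k,j+1)}.$$
For $0\le j\le k$ this is $o(\theta^{2k})$ if $kD<1$. If $kD=1$ it is $O(\theta^{2k})$, because $\log N\lesssim L$. ∎

Next we consider $W=N(T-T')$ conditionally on $X$. Put
$$V=\mathrm{var}(W|X),\qquad\mathcal K(\tau)=\log E(e^{\tau W}|X).$$
Suppose that $\nu$ variables are bounded by $A$ and have a dependency graph with degrees less than $M$. Then the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}\nu M^{r-1}A^r$ in absolute value (Féray, Méliot & Nikeghbali 2016, Chapter 9). Hence, for small $|\tau|$ and uniformly in $X$,

$$\mathcal K(\tau)=\tfrac12\tau^2V+O(N|\tau|^3),\qquad\mathcal K'(\tau)=\tau V+O(N\tau^2),\qquad\mathcal K''(\tau)=O(N). \tag{7}$$

The variable $V$ is a sum of conditional covariances over pairs $(i,j)$ at bounded distance. Each is a Lipschitz function of $(X_i,X_j)$, because the finite-dimensional laws of $Y$ are nondegenerate. By Lemma 1(iii), $|V(X+f)-V(X)|\lesssim N^{1-D/2}|f|_X$. Since $EV=Nv$, Gaussian concentration gives

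$$P(|V/N-v|>\eta/2)\le2\exp(-c_\eta N^D). \tag{8}$$

**Lemma 3** *Let $\theta\to0$ and $0<\eta<\frac12$. Outside an event of probability $O(e^{-(1+\eta)L})$, there exist $z$ and $f$ with $z^2+|f|_X^2\le1+2\eta$ and*
$$\Big|T-z\Big(\frac{2(v+\eta)L}N\Big)^{1/2}-\frac1N\sum F_i(\sqrt{2L}f_i)\Big|\le2e .$$
*If only $\theta=O(1)$, the same holds with $v$ replaced by a large constant.*

*Proof.* Let $\mathcal A$ be the set of values of $X$ for which the supremum in the definition of $e$ is at most $2e$. Then $P(X\in\mathcal A)\ge\frac12$. Let $\sqrt{2L\zeta}$ be the distance from $X$ to $\mathcal A$ in the norm $|\cdot|_X$. The Gaussian isoperimetric inequality (Borell 1975) gives $P(\zeta\ge y)\le \exp(-yL)$.

Define $z$ by $T-T'=z(2(v+\eta)L/N)^{1/2}$. On the event $V\le N(v+\eta/2)$, (7) and Chernoff's bound give
$$P(z^2\ge y\,|\,X)\le2\exp(-yL),\qquad 0\le y\le2 .$$
The complement of this event is negligible by (8). It is empty if $v$ is replaced by a large constant.

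If $\zeta+z^2\ge1+2\eta$, then either $\zeta\ge1+\eta$, or $\zeta\ge j\eta$ and $z^2\ge1+\eta-j\eta$ for one of finitely many $j$. These events have the required probability. Otherwise $X-\sqrt{2L}f\in\mathcal A$ for some $f$ with $z^2+|f|_X^2\le1+2\eta$, which is the assertion. ∎

We record a consequence. Suppose that $L\asymp\log n$ and $\theta\to0$. For an array of order $k$, put $\delta_n=\max_i\|\varphi_i(Z)\|_{L^2}$. For a fixed splitting $v\lesssim\delta_n^2$, and for every $A\ge1$
$$|F_i(s)|\le C_A\delta_n|s|^{k^*}+C|s/A|^{2/D}.$$
Apply Lemmas 2 and 3 with $3\log n$ in place of $L$, and use (4). Outside an event of probability $O(n^{-3})$ we obtain

$$|T|\le CR_k,\qquad\text{and}\qquad |T|\le\eta R_k\ \text{ for any fixed }\eta>0\text{ if }\delta_n\to0,\ kD\ne1. \tag{9}$$

The next lemma shows that a prescribed shift occurs in some window. From now on $L=\log(1/b)$. In this lemma $X$ is either the process above or $Z$ itself; in the latter case (S) is not needed.

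Fix $\eta\in(0,\frac12)$ and $a\in C_c^\infty$, with potential $f$. Let $M\to\infty$, $M\le N$ and $\mu=O(\sqrt L)$. Let $i_1,\dots,i_\nu$ be real numbers at mutual distance at least $Nb^{-\eta}$, where $\nu\gtrsim b^{\eta-1}$. Put
$$\xi_j=M^{D/2-1}\sum_ia\Big(\frac{i-i_j}M\Big)X_i,\qquad\Lambda_j=\exp\big(\mu\xi_j-\tfrac12\mu^2\mathrm{var}\,\xi_j\big)\Lambda_j' .$$
Here the $\Lambda_j'\geq0$ are conditionally independent given $X$, with conditional mean 1. Let $P_j$ have density $\Lambda_j$ with respect to $P$.

**Lemma 4** *Under $P_j$, the process $X$ has its original law shifted by $(\mu M^{-D/2}f_{ij})_i$, where, uniformly in $i$ and $j$,*
$$f_{ij}=f\Big(\frac{i-i_j}M\Big)+o(1),\qquad|f_{ij}|\lesssim\Big(1+\frac{|i-i_j|}M\Big)^{-D}.$$
*Suppose that $\frac12\mu^2\|f\|^2+\log\Lambda_j'\le(1-2\eta)L$ with $P_j$-probability tending to 1, uniformly in $j$. Then, for any events $A_j$,*
$$P\Big(\bigcup_jA_j\Big)\ge\min_jP_j(A_j)-o(1).$$

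*Proof.* The shift equals $\mu\,\mathrm{cov}(X_i,\xi_j)$. Its description follows from (A1) by Riemann sums. In the same way, $\mathrm{var}\,\xi_j\to\|f\|^2$ and $\mathrm{cov}(\xi_j,\xi_{j'})=O(b^{\eta D})$ for $j\ne j'$. Therefore
$$E\Lambda_j\Lambda_{j'}=\exp(O(Lb^{\eta D}))\to1,\qquad j\neq j'.$$

Under $P_j$ we have $\mu\xi_j-\frac12\mu^2\mathrm{var}\,\xi_j=\frac12\mu^2\|f\|^2+o_P(L)$. Hence the event $\Omega_j=\{\log\Lambda_j\le(1-3\eta/2)L\}$ has $P_j$-probability $1-o(1)$, and on it $\Lambda_j=o(\nu)$.

It follows that $\nu^{-1}\sum\Lambda_j1_{\Omega_j}$ has mean $1-o(1)$ and second moment at most $1+o(1)$. Thus $\nu^{-1}\sum\Lambda_j\to1$ in $L^1$. This means that the total variation distance between $\nu^{-1}\sum P_j$ and $P$ tends to zero. ∎

**Lemma 5** *We have $0<\kappa<\infty$ and, as $\theta\to0$,*
$$\sup_{\|f\|\le1}\Big|\int K(x)F(\theta f(x))dx\Big|\sim\kappa\theta^{m^*}.$$

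*Proof.* Put $r=2/D$. Finiteness of $\kappa$ follows from $|F(x)|\lesssim|x|^{m^*}$ and $\|f\|_{L^r}\lesssim\|f\|$. Positivity follows by taking for $f$ a small nonnegative bump. If $m<r$, the assertion follows from $|F(x)-c_mx^m/m!|\lesssim|x|^{\min(m+1,r)}$.

Let $m\ge r$ and $s_F=\kappa/\max K$. Dilation shows that

$$\sup_{\|f\|\le y}\Big|\int F(f)\Big|=s_Fy^r. \tag{10}$$

With $\varepsilon=\theta^r$, the map $f\mapsto\theta f(\varepsilon\,\cdot)$ preserves the norm. We must therefore show that
$$\sup_{\|f\|\le1}\Big|\int K(\varepsilon x)F(f(x))dx\Big|\to\kappa .$$
The lower bound follows by translating a fixed $f$ to a point at which $K(\varepsilon\,\cdot)$ is maximal.

For the upper bound, write $f=f_1+f_2$, where $f_2$ is $f$ truncated at $\pm\delta$. The increments of $f_1$ and $f_2$ have the same sign, so $\|f_1\|^2+\|f_2\|^2\le1$. Since $|F'(x)|\lesssim|x|^{r-1}$,
$$|F(f)-F(f_1)-F(f_2)|\lesssim\delta|f|^{r-1}1\{|f|>\delta\}.$$
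The sum of the right side over $\delta=2^{-j}$, $j_0<j\le2j_0$, is $O(|f|^r)$. We choose one of these values of $\delta$ for which its integral is $O(1/j_0)$.

If $m>r$, then $\int|F(f_2)|\lesssim\delta^{m-r}$. If $m=r$, then by (10)
$$\int|F(f_2)|\le\frac{|c_m|}{m!}\int|f_2|^m+O(\delta)=\lim_{s\downarrow0}s^{-m}\Big|\int F(s|f_2|)\Big|+O(\delta)\le s_F\|f_2\|^r+O(\delta).$$

For fixed $j_0$, the measure of $\{f_1\neq0\}$ and the $L^2$ norm of $f_1$ are bounded. Let
$$\pi_s(x)=\min\{1,(K(\varepsilon x)-s)_+/\sqrt\varepsilon\}.$$
This function has Lipschitz constant $O(\sqrt\varepsilon)$. The double integral formula for the norm therefore gives $\|\pi_sf_1\|\le\|f_1\|+o(1)$, uniformly in $s$ and $f$. Since $F(0)=0$,
$$K(\varepsilon x)F(f_1(x))=\int_0^{\max K}F(\pi_s(x)f_1(x))\,ds+O(\sqrt\varepsilon)1\{f_1(x)\ne0\}.$$
By (10), $|\int K(\varepsilon x)F(f_1)dx|\le\kappa\|f_1\|^r+o(1)$. Add the bounds and use $\|f_1\|^r+\|f_2\|^r\le1$. Then let $\varepsilon\to0$ and afterwards $j_0\to\infty$. ∎

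**Proof of Theorem 1.** Moving $t$ by at most $1/n$ changes the weights $w_i$ by $O(1/N)$ in total. We use this to pass to grids of mesh $1/n$.

*Part 1, sufficiency.* Suppose that jointly normal standard variables $Z_i$ have a covariance matrix whose eigenvalues are at most $s$. Then, for nonnegative $\phi_i$,
$$E\prod\phi_i(Z_i)\le\prod\big(E\phi_i(Z)^s\big)^{1/s}$$
(Chen, Dafnis & Paouris 2015, Theorem 1). In one window we may take $s\asymp N^{1-D}$. With Hoeffding's lemma, this gives
$$P(|T-ET|>y)\le2\exp(-cy^2N^D)$$
for every array. Under (3), it follows that $\sum w_i\phi(Z_i)\to E\phi(Z)$ in probability, uniformly in $t$, for each bounded $\phi$.

For fixed $\delta>0$ and large $n$,
$$\Big|S_t(h)-\sum w_i\psi(\epsilon_i-h)\Big|\le\sum w_i[\Psi(\epsilon_i-h+\delta)-\Psi(\epsilon_i-h-\delta)].$$
By (A4), $S_t(h)\to a_0(-h)$ uniformly in $t$ for each small $|h|$. Since $a_0(h)$ and $a_0(-h)$ have opposite signs, there is a solution within $|h|$ of $g(t)$ for all $t$, with probability tending to 1. For monotone $\psi$ all solutions lie there. Now let $h\to0$ slowly.

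*Part 1, necessity.* Suppose that $N^D=O(L)$ along a subsequence. Apply Lemma 4 with $X=Z$, $M=N$, $\mu=N^{D/2}$, $\eta=\frac14$ and $\Lambda_j'=1$. Take $i_j=nt^{(j)}$, where the points $t^{(j)}\in[\Delta,1-\Delta]$ have spacing $b^{3/4}$.

Choose a nonzero $a\ge0$ so small that $\mu^2\|f\|^2\le L$ and $\int KF(f)\ne0$. This is possible because $f>0$ and $F(x)\sim c_mx^m/m!$ as $x\to0$.

Under $P_j$, window averages of bounded functions have variance $O(N^{-D})$. So at $t=t^{(j)}$ we have $\sum w_i\psi(\epsilon_i)\to\int KF(f)$ in probability. The shifts are bounded, so (A4) and the Cauchy–Schwarz inequality give
$$\sum w_i[\Psi(\epsilon_i+2\delta)-\Psi(\epsilon_i-2\delta)]\le C\delta^{1/2}+o_P(1).$$
For a small fixed $\delta$, therefore, $S_{t^{(j)}}$ has a constant strict sign on $[-\delta,\delta]$ with $P_j$-probability tending to 1. By Lemma 4 this happens for some $j$ with $P$-probability tending to 1. Then $\mathcal E_n\ge\delta$ for every choice of solutions.

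*Passage from sums to integrals.* The upper bounds below use the following estimate. Let $|f|_X\le2$, take $\tilde f$ from Lemma 1(ii), and put $f^*(x)=N^{D/2}\tilde f(nt+Nx)$. Then $\|f^*\|\le(1+\eta)|f|_X$. Let $K_1$ be Lipschitz with support in $[-1,1]$, and let $H$, $H'$ and $H''$ be bounded. The Cauchy–Schwarz inequality gives

$$\frac1N\sum K_1(x_i)H(\sqrt{2L}f_i)=\int K_1H(\theta f^*)+O\big((L/N)^{1/2}\big). \tag{11}$$

If $H'(0)=0$ and $\theta\to0$, then $|H'(s)|\lesssim|s|$ and (4) improve the error to $o((L/N)^{1/2})$.

*Part 2.* Here $L\sim\log n$. The laws of $Z+x$ and $Z$ are equivalent. Hence, for $h<h'$, the difference $F(x,-h)-F(x,-h')$ is positive, and it is continuous in $x$. Also $F(x,u)\to\psi(\pm\infty)$ as $u\to\pm\infty$, locally uniformly in $x$, and $\psi(-\infty)<0<\psi(\infty)$.

Since the unit ball is bounded in $L^{2/D}$, it follows that $h^*=\sup|h_f|$ is finite and that, for $h>h^*$,
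$$\sup_{\|f\|\le1}\int KF(\theta_0f,-h)<0<\inf_{\|f\|\le1}\int KF(\theta_0f,h).$$
Apply Lemma 3 with small $\eta$, Lemma 2(a) and (11) at the $O(n)$ grid points. As $F$ is Lipschitz in its first argument, we obtain
$$\sum w_i\psi(\epsilon_i-h)<0<\sum w_i\psi(\epsilon_i+h)\quad\text{for all }t,$$
with probability tending to 1. By monotonicity, $\mathcal E_n\le h+O(b)$.

If $0<h<h^*$, there is a potential $f$ with $\|f\|<1$ such that $\int KF(\theta_0f,-h)>0$ or $\int KF(\theta_0f,h)<0$. Apply Lemma 4 with $X=Z$, $M=N$, $\mu=\sqrt{2L}$, $\Lambda_j'=1$ and small $\eta$. As in part 1, with probability tending to 1 the corresponding strict inequality holds for $\sum w_i\psi(\epsilon_i\mp h)$ at some $t$. Hence $\mathcal E_n\ge h-O(b)$. Thus $\mathcal E_n\to h^*$, and $h^*>0$ by part 1.

*Part 3, linearization.* By passing to subsequences, we may treat the cases $b\le n^{-D/8}$ and $b>n^{-D/8}$ separately. Assume the first, so that $L\asymp\log n$.

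The Hermite polynomials are linearly independent on $[0,1]$. So there are bounded functions $\chi_1,\dots,\chi_{m-1}$ with $E[\chi_q(Z)H_j(Z)]=1\{j=q\}$ for $0\le j<m$. Put
$$T(t)=\sum w_i\big[\psi(\epsilon_i)+a_\ell'(0)\,b\,g'(t)\,x_i\,\chi_\ell(Z_i)\big].$$
By (9), $\sup_t|T(t)|=O_P(\rho_n)$. We claim that for any $\eta_n\to0$, uniformly in $t$ and in $|h|\le\eta_n$,

$$S_t(h)=\lambda b^2B(t)-\lambda h+T(t)+o_P(|h|+\rho_n). \tag{12}$$

Define $\phi_u$ by

$$\psi(G(z)+u)=a_0(u)+\sum_{q=1}^{m-1}a_q(u)\chi_q(z)+\psi(G(z))+\phi_u(z). \tag{13}$$

Then $\phi_u$ is bounded, its Hermite coefficients of index less than $m$ vanish, and $\|\phi_u(Z)\|_{L^2}\to0$ as $u\to0$. Insert $u=u_i=g(t_i)-g(t)-h$, with $(t,h)$ on a grid of mesh $1/n$. There are $O(n^2)$ grid points, so (9) applies to all of them at once.

Taylor's formula gives
$$\sum w_ia_0(u_i)=\lambda b^2B(t)-\lambda h+o(b^2+|h|)+O(b/N).$$
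The last term of (13) contributes $o(R_m)$ by (9).

For $1\le q<m$ we have $a_q(u_i)=a_q'(0)bg'(t)x_i+O(b^2+|h|)$. By (9), the remainder contributes $O((b^2+|h|)R_1)$ and the leading part contributes $O(|a_q'(0)|\,bR_q)$. The latter is $o(\rho_n)$ unless $q=\ell$. Indeed, if $a_q'(0)\ne0$ and $q\neq\ell$, there are two possibilities:

- $q>\ell$, and then $\theta^{q^*}=o(\theta^\ell)$;
- $q\ge1/D$, and then $b\theta^{q^*}\le b(2L)^{1/(2D)}N^{-1/2}=o(N^{-1/2})$.

This proves (12) on the grid. Between grid points, $S_t(h)$ changes by at most
$$O(1/N)+\sum w_i[\Psi(\epsilon_i+u_i+C/n)-\Psi(\epsilon_i+u_i-C/n)].$$
The brackets are bounded and have $L^2$ norm $O(n^{-1/2})$. Remove their Hermite coefficients of index less than $m$ as in (13), and apply (9). The sum is then $O(n^{-1/2})+o(R_m)$. The explicit terms in (12) change by $O(1/N)+o(b^2)$. Hence (12) holds.

For uniformly consistent solutions, (12) yields

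$$\sup_t\big|\hat g(t)-g(t)-b^2B(t)-T(t)/\lambda\big|=o_P(\rho_n). \tag{14}$$

If $b>n^{-D/8}$, repeat the argument with $\log n$ in place of $L$, using only $k=1$ in (9). All centred sums are then $O(n^{-D/3})=o(b^2)$. Both $\mathcal E_n$ and $r_n$ equal $b^2B_*+o_P(b^2)$, which settles this case. We continue with $b\le n^{-D/8}$.

*Part 3, upper bound.* If $|t-t'|\le\eta b$, the coefficients of $T(t)-T(t')$ carry an extra factor $O(\eta)$. By (9), applied to all such pairs on the grid, these differences are at most $C\eta\rho_n$ with probability tending to 1. It therefore suffices to consider $O(1/(\eta b))$ values of $t$. Since $1/b=\exp L$, Lemma 3 holds at all of them simultaneously.

Apply Lemma 2 separately to the two terms of $T(t)$, and choose the splitting so that $e\le\eta^2\rho_n$ for large $n$. The second term of $T(t)$ affects $v$ only by $O(b)$.

If $mD>1$, then $N\mathrm{var}\sum w_i\psi(\epsilon_i)\to\sigma^2$ by dominated convergence. By Lemma 2(c) we may thus also arrange that $|v-\sigma^2|\le\eta$. If $mD<1$, then $v=O(1)$ and $(L/N)^{1/2}=o(\theta^m)$, so the term containing $z$ is negligible.

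For the array of $T(t)$,
$$F_i(s)=K(x_i)\big[F(s)+a_\ell'(0)\,b\,g'(t)\,x_i\,E\chi_\ell(Z+s)\big].$$
Here $E\chi_\ell(Z+s)=s^\ell/\ell!+O(|s|^{\ell+1})$ and $\ell+1\le2/D$. The errors in (11) are $o(\rho_n)$: for $m\ge2$ we have $F'(0)=0$, for $m=1$ we have $(L/N)^{1/2}=o(\theta)$, and the second term carries a factor $b$. Consequently
$$b^2B(t)+T(t)/\lambda=\Phi_n(t,z,f^*)+O(\eta\rho_n),\qquad z^2+\|f^*\|^2\le1+O(\eta).$$
Since $|xF'(x)|\lesssim|x|^{m^*}$, scaling $(z,f^*)$ into the unit ball changes $\Phi_n$ by $O(\eta\rho_n)$. As $\eta$ is arbitrary, (14) gives $\mathcal E_n\le r_n+o_P(\rho_n)$.

*Part 3, lower bound.* After passing to a subsequence, one of two cases holds.

Case I: $m<2/D$ or $\theta^{2/D}=o(\rho_n)$. Up to a uniform $o(1)$, the function $\Phi_n/\rho_n$ is then a linear combination, with bounded coefficients, of $B(t)$, $z$, $g'(t)\int xKf^\ell$ and, if $m<2/D$, $\int Kf^m$. Put $\Phi_n^\circ=\Phi_n$, $M=N$ and $x_*=0$.

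Case II: $m\ge2/D$ and $\theta^{2/D}\gtrsim\rho_n$. Then $N\lesssim L^{2/D}$, so $b^2+b\theta^\ell=o(\rho_n)$. Let $x_*$ maximize $K$, and put $M=N\theta^{2/D}=(2L)^{1/D}$ and
$$\Phi_n^\circ(t,z,f)=\lambda^{-1}\Big\{\sigma z(2L/N)^{1/2}+\theta^{2/D}K(x_*)\int F(f)\Big\}.$$
By Lemma 5 and (10), $r_n=\sup|\Phi_n^\circ|+o(\rho_n)$.

In both cases we may assume that the coefficients of $\Phi_n^\circ/\rho_n$ converge. The functionals of $f$ that occur are continuous on $L^{2/D}$. Given $\varepsilon>0$, we can therefore fix $t$, $z$ and a potential $f$, with $z^2+\|f\|^2<1$, such that for large $n$
$$|\Phi_n^\circ(t,z,f)|\ge r_n-\varepsilon\rho_n .$$

For small $\eta$, choose the splitting as in the upper bound. Take $\nu\asymp b^{\eta-1}$ points $t^{(j)}\in[\Delta,1-\Delta]$ within $\eta$ of $t$, with spacing $b^{1-\eta}$. We apply Lemma 4 with $\mu=\sqrt{2L}$ and $i_j=nt^{(j)}+Nx_*$.

If $mD<1$, let $\Lambda_j'=1$. If $mD>1$, let
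$$\Lambda_j'=\exp(\tau W_j-\mathcal K_j(\tau)),\qquad\tau=\frac z\sigma\Big(\frac{2L}N\Big)^{1/2},$$
where $W_j$, $V_j$ and $\mathcal K_j$ belong to $T(t^{(j)})$. These factors are conditionally independent for large $n$, because $Y$ has a finite range of dependence.

Suppose that $mD>1$. The density of $X$ under $P_j$ has second moment $\exp(O(L))$, and $L=o(N^D)$. By (8) and the Cauchy–Schwarz inequality, $|V_j/N-\sigma^2|\le2\eta$ with $P_j$-probability tending to 1. Under $P_j$, the conditional mean and variance of $W_j$ are $\mathcal K_j'(\tau)$ and $\mathcal K_j''(\tau)$. Thus (7) gives
$$\frac{W_j}N=\big(\sigma z+O(\eta)+o_P(1)\big)\Big(\frac{2L}N\Big)^{1/2},\qquad\log\Lambda_j'=\big(z^2+O(\eta)+o_P(1)\big)L .$$
If $mD<1$, then $W_j/N=O_P(N^{-1/2})=o_P(\rho_n)$. In either case the hypothesis of Lemma 4 holds for small $\eta$.

It remains to evaluate $T'$ under $P_j$. By Markov's inequality and $e\le\eta^2\rho_n$, with probability at least $1-\eta$ it lies within $\eta\rho_n$ of
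$$\frac1N\sum_iF_i\big(\sqrt{2L}\,M^{-D/2}f_{ij}\big).$$
In Case I this is the integral in $\Phi_n(t^{(j)},z,f)$, up to $o(\rho_n)$. In Case II it equals $\theta^{2/D}K(x_*)\int F(f)+o(\rho_n)$. Here we use dominated convergence, with $|F(f_{ij})|\lesssim(1+|i-i_j|/M)^{-2}$.

So, for all sufficiently small $\eta$, the event
$$|b^2B(t^{(j)})+T(t^{(j)})/\lambda|\ge r_n-2\varepsilon\rho_n$$
has $P_j$-probability at least $1-\eta-o(1)$, uniformly in $j$. By Lemma 4 and (14), $\liminf P(\mathcal E_n\ge r_n-3\varepsilon\rho_n)\ge1-\eta$. Letting $\eta\to0$ completes the proof that $\mathcal E_n=r_n+o_P(\rho_n)$.

*Part 3, order of $r_n$.* The bound $r_n\lesssim\rho_n$ follows from $|F(x)|\lesssim|x|^{m^*}$. If $B_*>0$, there is a $t$ with $B(t)g'(t)\ne0$. Taking $f=0$ and $z=\pm1$ gives $r_n\gtrsim b^2+\sigma(L/N)^{1/2}$.

Next let $f\geq0$ be a bump supported in $\{x>0:K(x)>0\}$. Since $\ell\ne m$, comparing the values of $\Phi_n$ at $0$, $f/2$ and $f$ gives $r_n\gtrsim\theta^m+b\theta^\ell$. Lemma 5 then gives $r_n\gtrsim\theta^{m^*}$. Since $\sigma>0$ or $(L/N)^{1/2}=o(\theta^m)$, we conclude that $r_n\gtrsim\rho_n$.

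*Part 4.* Here $b=O(N^{-1/2})$, so $b^2+b\theta^\ell=o(\rho_n)$. Maximize first over $\|f\|^2\le y$ and $z^2\le1-y$, and use Lemma 5. This shows that $|\lambda|r_n$ equals the stated maximum up to $o(\rho_n)$. That maximum has exact order $\rho_n$.

*Part 5.* A minimizing sequence makes $\rho_n$ polynomially small, so $\log N\asymp L\asymp\log n$. In this range $R_m\asymp\theta^m$ if $mD<1$, and $R_m\asymp(L/N)^{1/2}$ if $mD>1$.

As a function of $b$, $R_m$ behaves like a negative power, whereas $b^2$ and $b\theta^\ell$ behave like positive powers. The relations $b^2\asymp R_m$ and $b\theta^\ell\asymp R_m$ hold at $b_1$ and $b_2$ respectively. Hence $b_{opt}\asymp\min(b_1,b_2)$.

Let $b\asymp b_1=o(b_2)$, so that $b\theta^\ell$ is negligible. If $mD>1$, then
$$r_n\sim b^2B_*+\frac{\sigma}{|\lambda|}\Big(\frac{2L}{nb}\Big)^{1/2},\qquad L\sim\frac15\log n .$$
If $mD<1$ and $m$ is odd, then $\int Kf^m$ can take either sign, and
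$$r_n\sim b^2B_*+\frac{\kappa}{|\lambda|}\theta^m,\qquad L\sim\frac{mD}{4+mD}\log n .$$
Minimizing these expressions over $b/b_1$ gives $C_{opt}$. ∎

**Proof of Corollary 1.** For $G(x)=x$ we have $F=a_0$. Hence $c_1=\lambda\neq0$, $m=1$, and $\ell$ does not exist. Since $\sup_{\|f\|\le1}\int Kf=Q(K)^{1/2}$, we get $r_n\sim b^2B_*+\theta Q(K)^{1/2}$. If $\psi$ is odd, then $a_0''(0)=0$, so $B$ does not depend on $\psi$. ∎

## 4 Acknowledgement

Several ideas in the proofs come from other settings. Bolthausen & Deuschel (1993) showed that large deviations of strongly correlated Gaussian fields are produced by shifts. The derivation of exact constants from isoperimetry follows the treatment of Wiener chaos by Borell, as presented by Ledoux (1990). Iterated Poincaré inequalities are used in a similar way by Adamczak & Wolff (2015). Lemma 4 is the truncated second moment method of detection theory (Ingster & Suslina 2003). The constant $s_F$ is a fractional analogue of the generalized Sobolev constant of Flucher & Müller (1999). Part 2 of the theorem is modelled on the law of Erdős & Rényi (1970).
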